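\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\herr}{\widehat{\operatorname{err}}}

\begin{document}
\title{Stable learning rules cannot reach the storage capacity\\ of treelike two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The storage capacity of a neural network is the number of random labels per weight that some choice of its weights can fit. For two-layer threshold networks this number grows with the width $K$, and it has been asked since the 1990s whether a learning algorithm can attain it. We answer negatively for the treelike parity and committee machines and for all stable learners. These are the learners whose hidden weights move little when a small fraction of the examples is replaced. They include gradient methods run for any number of steps independent of the input dimension. On Gaussian inputs with $\alpha$ examples per weight, the generalization error of a stable learner is $O(\sqrt{\log\alpha/\alpha})$ for the parity machine and $O(\alpha^{-1/4})$ for the committee machine. The constants depend neither on $K$ nor on the learner. Stable learners therefore store only a bounded number of labels per weight, and one-step Hebbian rules are optimal up to a constant factor. In contrast, the parity machine can fit $(1+o(1))\log_2K$ labels per weight with a vanishing fraction of errors. We show that the corresponding capacity of the committee machine with trainable thresholds is $(\frac12+o(1))\log_2\log K$.
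\end{abstract}

\section{Introduction}
A treelike two-layer network splits its input into $K$ branches $x^1,\dots,x^K\in\R^N$ and gives each branch a hidden unit with a unit weight vector $w_k$. It has two classical variants. The \emph{committee machine}, here with trainable thresholds $t_k$ and output weights $a_k$, computes
\begin{equation}\label{com}
f(x)=\sgn\Big(a_0+\sum_{k=1}^Ka_k\sgn(w_k\cdot x^k-t_k)\Big).
\end{equation}
The \emph{parity machine} computes
\begin{equation}\label{par}
f(x)=\prod_{k=1}^K\sgn(w_k\cdot x^k).
\end{equation}
The storage problem asks for which loads $\alpha$ such a network can fit $P=\alpha NK$ randomly labelled inputs as $N\to\infty$.

A single perceptron has capacity $2$ \cite{Cover}, and linear programming attains it. For $K$ hidden units, Mitchison and Durbin \cite{MD} proved the upper bound $(1+o(1))\log_2K$. The same logarithm appears in the generalization bound of Baum and Haussler \cite{BH}. Replica calculations predict that the parity machine attains this bound \cite{BHK}, and that the committee machine without thresholds has capacity of order $\sqrt{\log K}$ \cite{MZe}. Stojnic \cite{St} improved the rigorous upper bounds for small $K$.

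These results concern the existence of weights, and it has remained open how much of the capacity a learning algorithm can use. Horner and Bethge \cite{HB} distinguished the absolute capacity from the capacity for polynomial-time learning. Buhot and Gordon \cite{BG} asked whether any learning algorithm for a parity machine saturates the Mitchison--Durbin bound. In experiments with continuous activations, gradient descent stops short of the predicted capacity \cite{ZP,NO}.

The rigorous barriers that we know of concern other models. They rest on the overlap gap method of Gamarnik and Sudan \cite{GS} and its version with many copies \cite{RV}. It was applied to the symmetric binary perceptron in \cite{GKPX}, and Huang and Sellke \cite{HS} made it sharp for Lipschitz algorithms on spin glasses. Montanari and Zhou proved Wasserstein and entropy bounds on the low-dimensional projections of a Gaussian sample \cite{MZ1}, and described projections found by message passing through a stochastic control problem \cite{MZ2}. Huang, Sellke and Sun have announced a description of that kind for all Lipschitz algorithms on a single perceptron \cite{HSS}. These are the closest works, and we use their branching and control viewpoint. To our knowledge, no bound uniform in the width was known.

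This paper proves such a bound for every stable learner. For large $K$ and a small tolerated fraction of errors, the number of random labels stored per weight is as follows.
\begin{center}
\begin{tabular}{lcc}
& best weights & best stable learner\\\hline
parity machine \eqref{par} & $(1+o(1))\log_2K$ & $\Theta(1)$\\
committee machine \eqref{com} & $(\frac12+o(1))\log_2\log K$ & $\Theta(1)$
\end{tabular}
\end{center}
The barrier needs no complexity assumption. It covers stable learners of any running time, but it does not cover unstable polynomial-time algorithms.

The contributions are organized as follows.
\begin{itemize}
\item Section 2 defines the two errors and the class of stable learners.
\item Section 3 shows that the hidden pre-activations of a stable learner follow a Gaussian process, up to an error that is small at every scale.
\item Sections 4.1--4.3 deduce the generalization bounds for the two machines.
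\item Section 4.4 determines their unrestricted capacities and gives matching stable learners.
\item Section 5 lists the questions that remain.
\end{itemize}

\section{Training Objective and Stable Learners}
Fix $K$ and $\alpha$, let $N\to\infty$ with $P/(NK)\to\alpha$, and put
\[
\eps^2=\lim N/P=1/(\alpha K).
\]
The sample $S=(x_\mu,y_\mu)_{\mu\le P}$ consists of independent copies of $(x,y)$, where $x$ is standard Gaussian in $\R^{NK}$ and $y\in\{\pm1\}$. The law of $y$ given $x$ is arbitrary. We speak of \emph{random labels} if $y$ is uniform and independent of $x$. The training and test errors are
\[
\herr(f)=\frac1P\sum_\mu\mathbf 1\{f(x_\mu)\ne y_\mu\},\qquad \err(f)=\PP(f(x)\ne y).
\]
We write $X_k$ for the matrix with rows $x_\mu^k$, and $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We set $\sgn 0=1$. The symbol $\lesssim$ and the letters $C,c$ hide absolute constants only. ``With high probability'' refers to $N\to\infty$.

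\begin{definition}
A learner is a sequence of measurable maps from samples to networks. It is \emph{stable} if there are sets $\Omega_N$ with $\PP(S\in\Omega_N)\to1$ and a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
\[
\max_k\|w_k(S)-w_k(S')\|\le\omega(d/P)
\]
whenever $S,S'\in\Omega_N$ differ in $d$ examples. The function $\omega$ may depend on $K$ and $\alpha$ but not on $N$. Nothing is assumed about the thresholds or the output weights.
\end{definition}

\begin{remark}\label{gd}
Consider any number, independent of $N$, of steps
\[
u_k\leftarrow u_k+\frac1P\sum_\mu\psi\big(y_\mu,(u_l\cdot x_\mu^l)_{l\le K}\big)\,x_\mu^k+\text{noise}.
\]
Here $\psi$ may depend on the step, on $k$ and on $\mu$, and is bounded and Lipschitz uniformly in $N$. The initial point and the noise are independent of $S$, and we condition on them. With high probability $\|X_k\|=O(\sqrt P)$. On this event, induction on the steps shows that replacing $d$ examples moves the iterates by $O(\sqrt{d/P})$. So $w_k=u_k/\|u_k\|$ is stable if the final norms are bounded below. This covers full-batch, proportional mini-batch and noisy gradient descent on smooth surrogate losses. The definition is much weaker than uniform stability \cite{BE}, and it permits memorization (Theorem \ref{hebb}).
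\end{remark}

We will use the following consequence of McDiarmid's inequality \cite{McD}. In a product space with at most $2P$ coordinates, two events with probabilities bounded below are at Hamming distance $O(\sqrt P)$. Hence:
\begin{itemize}
\item[(C)] If bounded functions $\xi_N$ of at most $2P$ independent examples have a common modulus of continuity in $d/P$ on events of probability tending to one, then $\xi_N-\E\xi_N\to0$ in probability.
\end{itemize}

\section{Bound on the Difference from Gaussian Pre-activations}
Let $\gamma$ be the standard Gaussian law on $\R^K$. For $r\in(0,1]^K$ and $\zeta\in\R^K$, put $\zeta^r=\sqrt{1-r}\,\zeta+\sqrt r\,\xi$ coordinatewise, with an independent $\xi\sim\gamma$. Put $T_rh(\zeta)=\E_\xi h(\zeta^r)$. A \emph{test function} is a bounded Lipschitz $h$ with $\int e^h\,d\gamma\le1$.

The first lemma is a PAC-Bayesian argument in the style of \cite{Cat}. Its point is that $L$ orthogonal copies share the cost of one union bound.

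\begin{lemma}\label{pac}
Fix $r$, an integer $L$, a finite set $\mathcal H$ of test functions and a sequence $\eta_N\to0$. Consider $P'\le P$ independent Gaussian inputs and a fixed set $\mathcal A\subseteq\mathcal H^{P'}$. With high probability,
\[
\frac1{LP}\sum_{l\le L}\sum_{\mu\le P'}T_rh_\mu\big((v_k^l\cdot x_\mu^k)_k\big)
\le\frac{\eps^2}2\sum_k\log\frac1{r_k}+\frac{\log|\mathcal A|}{LP}+o(1)
\]
holds for all $(h_\mu)\in\mathcal A$ and all vectors $v_k^l$ such that, for each $k$, the Gram matrix of $v_k^1,\dots,v_k^L$ is within $\eta_N$ of the identity.
\end{lemma}

\begin{proof}
Under $\Pi$, let the $u_k^l$ be independent $N(0,I/N)$. Under $\Pi_v$, let them be independent $N(\sqrt{1-r_k}\,v_k^l,\,r_kI/N)$. Then
\[
\mathrm{KL}(\Pi_v\|\Pi)=\frac{LN}2\sum_k\log\frac1{r_k}+o(N).
\]
Choose $\eta_N'\to0$ so that, uniformly in $v$, the Gram matrices of $u$ are within $\eta_N'$ of the identity with $\Pi_v$-probability $1-o(1)$. For such $u$ put $\Psi(u)=\sum_{l,\mu}h_\mu((u_k^l\cdot x_\mu^k)_k)$, and put $\Psi(u)=0$ otherwise.

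For a fixed $u$ of this kind, the $KL$ projections of an input are within $o(1)$ of a standard Gaussian vector in total variation. So $\E_xe^{\Psi(u)}\le e^{o(P)}$. By Markov's inequality and a union bound, with high probability $\int e^\Psi d\Pi\le|\mathcal A|e^{o(P)}$ for every element of $\mathcal A$. The Donsker--Varadhan inequality gives
\[
\int\Psi\,d\Pi_v\le\mathrm{KL}(\Pi_v\|\Pi)+\log|\mathcal A|+o(P).
\]
Since $\max_{\mu,k}|\,\|x_\mu^k\|^2/N-1|\to0$ in probability, the left side equals the double sum in the statement up to $o(P)$.
\end{proof}

For a random vector $\zeta$ and side information $V$, put $D(r)=\E\,\mathrm{KL}(\mathrm{Law}(\zeta^r\mid V)\,\|\,\gamma)$. Lemma \ref{pac} will yield bounds of the form
\begin{equation}\label{ent}
D(r)\le\frac{\eps^2}2\sum_k\log\frac1{r_k}\qquad\text{for all }r.
\end{equation}
We turn these into couplings by Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ \cite{Tal}. A single application would lose a factor $\log(1/\eps)$, which is the factor we must save. We therefore apply it along a Brownian bridge, as in F\"ollmer's representation of entropy (see \cite{Leh}).

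\begin{lemma}\label{couple}
Assume \eqref{ent}.
\begin{itemize}
\item[(a)] Let $\mathbf 1=r^0\ge r^1\ge\cdots$ tend to $0$ in $(0,1]^K$. There are a filtration $(\mathcal F_j)$, with $V$ measurable for $\mathcal F_0$, and adapted vectors $Y^j,\Gamma^j$ with the following properties. We have $Y^j\to\zeta$, and $(V,Y^j)$ has the law of $(V,\sqrt{1-r^j}\,\zeta^{r^j})$. The vector $\Gamma^j$ is $N(0,\diag(r^{j-1}-r^j))$ and independent of $\mathcal F_{j-1}$. The errors $\delta^j=Y^j-Y^{j-1}-\Gamma^j$ satisfy
\[
\sum_k\E(\delta_k^j)^2/r_k^{j-1}\le2D(r^j).
\]
\item[(b)] There is a coupling with a vector $g\sim\gamma$, independent of $V$, such that $\E(\zeta_k-g_k)^2\lesssim\eps^2$ for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Run conditionally independent Brownian bridges from $0$ to $\zeta_k$ on $[0,1]$, and let $Y_k^j$ be the value at time $1-r_k^j$. Compare them with Brownian motions independent of $V$. Given $(V,Y^j)$, the earlier values have the same bridge law in both cases. So the relative entropy of $(V,Y^1,\dots,Y^j)$ is at most $D(r^j)$. By the chain rule, the same bound holds for the mean conditional relative entropy of $Y^j-Y^{j-1}$ given $V,Y^1,\dots,Y^{j-1}$. Apply Talagrand's inequality to this conditional law after standardizing its coordinates. Draw the $\Gamma^j$ from the resulting couplings, conditionally independently.

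(b) Fix weights $\lambda_k>0$. Put $\ell_j=2^{-j}\max_k\lambda_k$ and $r_k^j=\min(1,\ell_j^2/\lambda_k^2)$, and let $g=\sum_j\Gamma^j$. Then $\zeta-g=\sum_j\delta^j$. The error $\delta_k^j$ vanishes unless $r_k^j<1$, and over those $j$ the numbers $(r_k^{j-1})^{1/2}$ sum to at most $3$. Also $\lambda_k(r_k^{j-1})^{1/2}\le\ell_{j-1}$. By Cauchy--Schwarz,
\[
\sum_k\lambda_k\E(\zeta_k-g_k)^2\le6\sum_j\ell_{j-1}D(r^j)
\le12\eps^2\sum_{k,j}\ell_j\log_+\frac{\lambda_k}{\ell_j}\le C\eps^2\sum_k\lambda_k.
\]
The cost vectors $(\E(\zeta_k-g_k)^2)_k$ of admissible couplings form a convex set, since couplings can be mixed. As $\lambda$ was arbitrary, no hyperplane separates this set from $(-\infty,2C\eps^2)^K$. Hence the two sets meet.
\end{proof}

Let $\pi_N$ be the empirical law of $(y_\mu,(w_k(S)\cdot x_\mu^k)_k)$ over the training sample. Let $\pi_N'$ be the same law over an independent test sample of size $P$.

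\begin{theorem}\label{rep}
For a stable learner, every subsequence has a further subsequence along which $\pi_N,\pi_N'$ converge weakly, in probability, to deterministic laws $\pi,\pi'$. For every mesh $\kappa>0$ there are $n$ and numbers
\[
0\le q_{0k}\le\dots\le q_{nk}=1,\qquad q_{ik}-q_{i-1,k}\le\kappa,
\]
such that each of $\pi,\pi'$ is the law of a pair $(y,g_n+e_n)$ of the following kind. The $\R^K$-valued processes $g_i,e_i$ are adapted to a filtration $(\G_i)$, the label $y$ is $\G_0$-measurable, and:
\begin{itemize}
\item[(i)] $g_0\sim N(0,\diag q_0)$, and $g_i-g_{i-1}\sim N(0,\diag(q_i-q_{i-1}))$ is independent of $\G_{i-1}$;
\item[(ii)] $e_0=0$, and $\E(e_{jk}-e_{ik})^2\lesssim\eps^2(q_{jk}-q_{ik})$ for all $i\le j$ and all $k$;
\item[(iii)] the law of $(y,g_n)$ is the same for $\pi$ and for $\pi'$.
\end{itemize}
\end{theorem}

\begin{proof}
On the event that all input matrices have norm $O(\sqrt P)$, the empirical laws are tight, and their integrals against a bounded Lipschitz function satisfy the hypothesis of (C). This gives the first assertion. Below we pass to further subsequences freely.

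\emph{Branching.} Take $n>\alpha K$ with $\omega(2/n)^2\le\kappa$. Split $S$ into $n$ nearly equal blocks, and put
\[
m_{ik}=\E[w_k\mid\text{blocks }1,\dots,i].
\]
Let $S'$ share the first $i$ blocks with $S$ and be independent otherwise. By (C), the overlap $w_k(S)\cdot w_k(S')$ converges in $L^1$ to a constant $q_{ik}$. Let $m_{ik}'$ be the value of $m_{ik}$ after block $i$ is resampled. Taking conditional expectations of the overlaps shows that, in probability,
\[
\|m_{ik}\|^2\to q_{ik},\qquad m_{ik}\cdot m_{i-1,k}\to q_{i-1,k},\qquad m_{ik}\cdot m_{ik}'\to q_{i-1,k}.
\]
Writing $\Delta$ for the increment from $i-1$ to $i$, we obtain
\begin{equation}\label{orth}
\|\Delta m_{ik}\|^2\to\Delta q_{ik},\qquad\Delta m_{ik}\cdot\Delta m_{ik}'\to0.
\end{equation}
By Jensen's inequality, $\E\|\Delta m_{ik}\|^2$ is at most the mean squared change of $w_k$ when block $i$ is resampled. Hence $\Delta q_{ik}\le\kappa$.

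Pick a uniform example $(x,y)$ from the training sample or from the test sample. Let $I$ be its block, with $I=0$ for a test example, and put $z_i=(m_{ik}\cdot x^k)_k$. These vectors are bounded in $L^2$, because $\E\|X_k\|^2=O(P)$. Pass to a weak limit of $(I,y,z_0,\dots,z_n)$, denoted by the same letters, and put $V_i=(I,y,z_0,\dots,z_{i-1})$. Since $m_0$ is deterministic, $z_0\sim N(0,\diag q_0)$, and $(y,z_0)$ has the same law for both samples. If $\Delta q_{ik}=0$ then $\Delta z_{ik}=0$, and we omit that coordinate at step $i$.

\emph{Examples in block $i$.} The block has at most $N$ rows, so its input matrices have squared norm at most $(4+o(1))N$. Consequently
\begin{equation}\label{own}
\E[(\Delta z_{ik})^2;\,I=i]\le4\eps^2\Delta q_{ik},\qquad\PP(I=i)\le\eps^2.
\end{equation}

\emph{The other examples.} On $\{I\ne i\}$ we have $\E[\Delta z_i\mid V_i]=0$. This holds for finite $N$ and passes to the limit by uniform integrability. Put $\zeta_k=\Delta z_{ik}/\sqrt{\Delta q_{ik}}$ on $\{I\neq i\}$, and let $\zeta$ be an independent Gaussian vector on $\{I=i\}$. We claim that $(V_i,\zeta)$ satisfies \eqref{ent}.

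By the Donsker--Varadhan formula, $D(r)$ is the supremum of $\E[T_rh_{V_i}(\zeta);\,I\ne i]$. Here $v\mapsto h_v$ ranges over maps into a finite set $\mathcal H$ of test functions whose level sets are continuity sets for $V_i$. Fix such a map and return to finite $N$. Resample block $i$ independently $L$ times. For an example outside that block, neither its input nor its value of $V_i$ changes. By \eqref{orth}, the $L$ normalized increments are asymptotically orthonormal in every branch. Apply Lemma \ref{pac} to the examples outside block $i$, with $\mathcal A=\mathcal H^{P'}$, and take expectations. In the limit,
\[
\E[T_rh_{V_i}(\zeta);\,I\ne i]\le\frac{\eps^2}2\sum_k\log\frac1{r_k}+\frac{\log|\mathcal H|}L.
\]
Letting $L\to\infty$ proves the claim.

\emph{Assembly.} Lemma \ref{couple}(b) and \eqref{own} give a Gaussian increment $\Delta g_i$, independent of $V_i$, with $\E(\Delta z_{ik}-\Delta g_{ik})^2\lesssim\eps^2\Delta q_{ik}$. Draw each $\Delta g_i$ from its conditional law given $(V_i,z_i)$, conditionally independently. Put $g_0=z_0$ and $e_i=z_i-g_i$. Let $\G_i$ be generated by $I,y$ and by $z_j,g_j$ for $j\le i$. Then (i) and (iii) hold. The variables $\Delta e_i\mathbf 1\{I\ne i\}$ are martingale differences, and the variables $\Delta e_i\mathbf 1\{I=i\}$ have disjoint supports. Each family is therefore orthogonal, which gives (ii).
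\end{proof}

\begin{remark}
Once a weight vector is determined up to distance $s$, a stable learner can move its pre-activations by only $O(\eps s)$ away from their Gaussian course. The freedom available at coarser scales cannot be saved for later use. For an unrestricted learner we only have the cumulative bound \eqref{ent}, which allows that freedom to be spent at a single fine scale.
\end{remark}

\section{Application to Two-Layer Networks}
Assume $\alpha\ge2$ in Sections 4.1--4.3, so that $K\eps^2<1$. Both machines have the form $F(b)$, where $b_k=\sgn(w_k\cdot x^k-t_k)$ and $F$ is a Boolean function.

\subsection{Reduction to Threshold Crossings}
Take the processes of Theorem \ref{rep}, and write $z_i=g_i+e_i$ and $s_{ik}=\sqrt{1-q_{ik}}$. Call a random vector $b\in\{\pm1\}^K$ \emph{compatible} with $t\in[-\infty,\infty]^K$ if $b_k=\sgn(z_{nk}-t_k)$ whenever $z_{nk}\ne t_k$. Suppose that, for every $F$ and $t$ allowed by the architecture, every compatible $b$, and every sufficiently small mesh,
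\begin{equation}\label{goal}
\big|\E\,yF(b)-\E\,yF(\sgn(g_n-t))\big|\le\beta.
\end{equation}
Then $|\herr(f)-\err(f)|\le2\beta$ with high probability.

Indeed, along a subsequence we may assume that, almost surely, $\pi_N$ and $\pi_N'$ converge and the error on the test sample is $\err(f)+o(1)$. Fix an outcome. Every subsequence has a further one on which $F$ is constant, the thresholds converge, and both empirical laws of $(y,z,b)$ converge. The limiting $b$ is compatible with the limiting $t$. Attach it to the process through its conditional law given $(y,z_n)$. By \eqref{goal} and (iii), the two limiting errors differ by at most $\beta$.

A compatible $b_k$ can differ from $\sgn(Z-t_k)$ only if $|Z-t_k|\le|z_{nk}-Z|$. The next lemma bounds such events. Say that $Z$ is \emph{$\sigma$-smooth given $\delta$} if, possibly on a larger space, $Z=G+\sigma\xi$ with $\xi$ standard normal and independent of $(G,\delta)$. This property persists when $\sigma$ decreases.

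\begin{lemma}\label{cross}
Let $0<h\le U$, let $Z$ be $h$-smooth, and put $M=\PP(|Z-t|\le2U)$. Let $\|\delta_j\|_2\le A_j2^{-j}h$ for $j\ge1$. Suppose that $Z$ is $2^{-j-1}h$-smooth given $\delta_j$ whenever $A_j^2<2^{-j}$. Then
\[
\PP\Big(|Z-t|\le\sum_j|\delta_j|\Big)\lesssim\sum_j2^{-j/4}\Big(A_j\sqrt M+A_j^2\frac{h^2}{U^2}\Big).
\]
\end{lemma}

\begin{proof}
Since $\varphi(a)\lesssim\PP(|a+\xi|\le1)$, the density of $Z$ is $\lesssim M/h$ on $[t-U,t+U]$. The event in question implies $|Z-t|\le\rho:=6\cdot2^{j/4}|\delta_j|$ for some $j$. Fix $j$ and put $\sigma=2^{-j-1}h$, $B=2^{j/4}A_j$ and $m=2^{-j}M$. Thus $\|\rho\|_2\lesssim B\sigma$.

If $B^2\ge m$, take $u=\min(U,B\sigma/\sqrt m)$. The density bound and Chebyshev's inequality give
\[
\PP(|Z-t|\le\rho)\lesssim\frac{mu}\sigma+\frac{B^2\sigma^2}{u^2}\lesssim B\sqrt m+\frac{B^2\sigma^2}{U^2}.
\]
If $B^2<m$, then $A_j^2<2^{-j}$, so $Z=G+\sigma\xi$ with $\xi$ independent of $(G,\rho)$. For any $d>0$, conditioning on $(G,\rho)$ gives
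\begin{equation}\label{one}
\PP(|Z-t|\le\rho)\le\PP(\rho>d\sigma)+2\|\rho\|_2\|H_d\|_2,\qquad
H_d=\frac1\sigma\varphi\Big(\Big(\frac{|G-t|}\sigma-d\Big)_+\Big).
\end{equation}
We have $H_1^2\lesssim\sigma^{-2}\varphi((G-t)/\sigma)$. The mean of the right side is $1/\sigma$ times the density of $Z$ at $t$, so it is $\lesssim m/\sigma^2$. With $d=1$, the bound \eqref{one} is therefore $\lesssim B^2+B\sqrt m\lesssim B\sqrt m$. Summing over $j$ finishes the proof.
\end{proof}

When one coordinate is fixed we drop its index and put $i(s)=\min\{i:s_i\le s\}$.

\begin{corollary}\label{fine}
Let $s_T\le h$, and let $Z=g_n+R$ with $R$ measurable for $\G_T$. If $Z$ is $h$-smooth and the mesh is at most $\eps^4h^2/4$, then
\[
\PP(|Z-t|\le2|e_n-e_T|)\lesssim\eps\,\PP(|Z-t|\le2h)^{1/2}+\eps^2.
\]
\end{corollary}

\begin{proof}
Let $J$ be minimal with $2^{-J}\le\eps^2$. Put $i_0=T$, $i_J=n$, and $i_j=\max(T,i(2^{-j}h))$ for $0<j<J$. Put $\delta_j=2(e_{i_j}-e_{i_{j-1}})$. By (ii) we may take $A_j=C\eps$ with $C\ge1$. For $j<J$, either $\delta_j=0$ or $s_{i_j}\ge2^{-j-1}h$, so the smoothness condition holds by (i). For $j=J$ it is not required. Apply Lemma \ref{cross} with $U=h$.
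\end{proof}

\subsection{Bound for the Committee Machine}
\begin{lemma}\label{cap}
Fix a coordinate and $t\in\R$, and put $\theta=\bar\Phi(|t|)$. For a sufficiently small mesh,
\[
\PP(|g_n-t|\le|e_n|)\lesssim\eps\sqrt\theta+\eps^2.
\]
\end{lemma}

\begin{proof}
Put $\tau=\max(|t|,1)$ and $T=i(1/\tau)$. We have $\varphi(t)\lesssim\tau\theta$, and hence $\PP(|g_n-t|\le2/\tau)\lesssim\theta$. Corollary \ref{fine}, with $h=1/\tau$ and $R=0$, handles the event $|g_n-t|\le2|e_n-e_T|$.

It remains to treat $|g_n-t|\le2|e_T|$. Write $e_T=\sum_{j\ge0}\delta_j$ with $\delta_j=e_{i(2^j/\tau)}-e_{i(2^{j+1}/\tau)}$. The event implies $|g_n-t|\le\rho:=14\cdot2^{j/4}|\delta_j|$ for some $j$. Fix $j$ with $i:=i(2^j/\tau)>0$, since otherwise $\delta_j=0$. Put $\sigma=s_i$ and $u=\tau\sigma$. For a small mesh, $2^{j-1}\le u\le2^j$. Also $\|\rho\|_2\lesssim2^{j/4}\eps\sigma$.

Use \eqref{one} with $G=g_i\sim N(0,1-\sigma^2)$ and $d=u/5$. Since $(|a|-d)_+^2\ge\frac34a^2-3d^2$, a Gaussian integral gives
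\[
\sigma^2\E H_d^2\le e^{3u^2/25}\,\E e^{-3(G-t)^2/(4\sigma^2)}
\le\sigma\,e^{3u^2/25-t^2/2-t^2\sigma^2/6}\lesssim\theta u\,e^{-u^2/25}.
\]
The last step uses $t^2\sigma^2\ge u^2-1$. Therefore
\[
\PP(|g_n-t|\le\rho)\lesssim\eps^22^{-3j/2}+\eps\sqrt\theta\,2^{3j/4}e^{-4^j/200},
\]
which is summable in $j$.
\end{proof}

\begin{lemma}\label{vote}
Let $F(b)=\sgn(a_0+\sum_ka_kb_k)$ and $\Lambda\ge1$. Let $b^\circ$ have independent coordinates, with the less likely value of $b_k^\circ$ having probability $\theta_k$. There are $c_k\in[0,1]$ and $\mathcal B\subseteq\{\pm1\}^K$ with $\sum_kc_k^2\theta_k\le\Lambda$ and $\PP(b^\circ\in\mathcal B)\lesssim\Lambda^{-1/2}$, such that for all $b,b'$,
\[
\mathbf 1\{F(b)\ne F(b')\}\le\mathbf 1\{b'\in\mathcal B\}+\sum_kc_k\mathbf 1\{b_k\ne b_k'\}.
\]
\end{lemma}

\begin{proof}
If $\sum_{k:a_k\ne0}\theta_k\le\Lambda$, take $c_k=\mathbf 1\{a_k\ne0\}$ and $\mathcal B=\emptyset$. Otherwise choose $v>0$ so that $c_k=\min(1,2|a_k|/v)$ satisfies $\sum_kc_k^2\theta_k=\Lambda$. Take $\mathcal B=\{b:|a_0+\sum_ka_kb_k|\le v\}$. The displayed inequality is then immediate.

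Let $Q(\xi,v)$ be the largest probability that $\xi$ gives to an interval of length $v$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $\xi_k$ and $0<v_k\le v$,
\[
Q\Big(\sum_k\xi_k,v\Big)\lesssim v\Big(\sum_kv_k^2\big(1-Q(\xi_k,v_k)\big)\Big)^{-1/2}.
\]
Apply it to the nonzero terms $\xi_k=a_kb_k^\circ$ with $v_k=c_kv/2$, for which $1-Q(\xi_k,v_k)=\theta_k$.
\end{proof}

\begin{theorem}\label{maincom}
For every $K$, every $\alpha\ge2$, every law of the labels and every stable learner of committee machines \eqref{com}, with high probability
\[
|\herr(f)-\err(f)|\le C\alpha^{-1/4}.
\]
\end{theorem}

\begin{proof}
The vector $b^\circ=\sgn(g_n-t)$ has independent coordinates, with $\theta_k=\bar\Phi(|t_k|)$. Lemma \ref{cap} gives $\PP(b_k\ne b_k^\circ)\lesssim\eps\sqrt{\theta_k}+\eps^2$, and this is trivial for infinite $t_k$. By Lemma \ref{vote} and Cauchy--Schwarz,
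\[
\PP(F(b)\ne F(b^\circ))\lesssim\Lambda^{-1/2}+\eps\sqrt{K\Lambda}+K\eps^2=\Lambda^{-1/2}+\sqrt{\Lambda/\alpha}+1/\alpha.
\]
Taking $\Lambda=\sqrt\alpha$ gives \eqref{goal}.
\end{proof}

\subsection{Bound for the Parity Machine}
A direct comparison of $z_n$ with $g_n$ allows about $\eps K$ changes of sign, which is too many for a parity. We show instead that the learner cannot decide the parity early, because it cannot keep all $K$ pre-activations away from zero.

\begin{lemma}\label{bump}
Fix a time $T$, a set $\mathcal U$ of coordinates, $a\in[0,1]$, and widths $h_k$ with $\max(s_{Tk},\eps^2)\le h_k\le2$. If the mesh is at most $\eps^4/4$, then
\[
\bigg|\E\prod_{k\in\mathcal U}\big(1-ae^{-z_{Tk}^2/h_k^2}\big)-\prod_{k\in\mathcal U}\Big(1-\frac{ah_k}{\sqrt{h_k^2+2q_{Tk}}}\Big)\bigg|\lesssim\eps\sum_{k\in\mathcal U}\sqrt{h_k}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate. For $i\le T$ put
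\[
\sigma_i^2=h^2+2(q_T-q_i),\qquad p_i(u)=\E e^{-(u+g_T-g_i)^2/h^2}=\frac h{\sigma_i}e^{-u^2/\sigma_i^2}.
\]
Put $i_0=T$ and $i_j=\min\{i:\sigma_i\le2^jh\}$ for $j\ge1$. Let $\hat z_i$ start at $g_0$, follow the increments of $g$, and make the additional jump $\delta_j=e_{i_j}-e_{i_{j+1}}$ at time $i_j$. Then $\hat z$ is adapted and $\hat z_T=z_T$. Apart from the jumps, $p_i(\hat z_i)$ is a martingale. Its initial mean is $h/\sqrt{h^2+2q_T}\le h$.

We have $\|\delta_j\|_2\lesssim\eps2^jh$, and $\sigma_{i_j}\ge2^{j-1}h$ unless $\delta_j=0$. The function $\sqrt{p_i}$ is Lipschitz with constant $h^{1/2}\sigma_i^{-3/2}$. So jump $j$ changes $\sqrt{p_i(\hat z_i)}$ by $\lesssim\eps2^{-j/2}$ in $L^2$. It follows that $(\E p_i(\hat z_i))^{1/2}\lesssim\sqrt h+\eps\lesssim\sqrt h$ before and after every jump. By Cauchy--Schwarz, jump $j$ changes $p_i(\hat z_i)$ by $\lesssim\eps\sqrt h\,2^{-j/2}$ in $L^1$.

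The Gaussian increments have independent coordinates. Hence $\prod_{k\in\mathcal U}(1-ap_{ik}(\hat z_{ik}))$ is also a martingale apart from the jumps. Its factors lie in $[0,1]$, so a jump changes the product by at most the change of one factor. Sum over $j$ and $k$.
\end{proof}

\begin{theorem}\label{mainpar}
For every $K$, every $\alpha\ge2$, every law of the labels and every stable learner of parity machines \eqref{par}, with high probability
\[
|\herr(f)-\err(f)|\le C\sqrt{\frac{\log\alpha}\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda\ge1$, and let $T$ be the first time at which $\sum_ks_{Tk}\le\Lambda+2$. Put $Z=g_n+e_T$ and $h_k=\max(s_{Tk},\eps^2)$. Then $\sum_kh_k\le\Lambda+3$.

\emph{After time $T$.} We have $\PP(|Z_k|\le2h_k\mid\G_T)\lesssim e^{-z_{Tk}^2/(4h_k^2)}$. Lemma \ref{bump}, for one coordinate and width $2h_k$, gives $\PP(|Z_k|\le2h_k)\lesssim h_k$. We claim that
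\[
\PP(|Z_k|\le|e_{nk}-e_{Tk}|)\lesssim\eps\sqrt{h_k}.
\]
If $s_{Tk}\ge\eps^2$, this follows from Corollary \ref{fine}. Otherwise $h_k=\eps^2$, and it follows from $\PP(|e_{nk}-e_{Tk}|>h_k)\lesssim\eps^2$. Hence
\begin{equation}\label{late}
\PP(b\ne\sgn Z)\lesssim\eps\sum_k\sqrt{h_k}\lesssim\sqrt{\Lambda/\alpha}.
\end{equation}
If $T=0$ then $Z=g_n$, and \eqref{late} already bounds the left side of \eqref{goal}.

\emph{Before time $T$.} Suppose that $T>0$. For a small mesh, $\sum_ks_{Tk}\ge\Lambda+1$. So the set $\mathcal U=\{k:s_{Tk}\ge\eps^2\}$ satisfies $\sum_{k\in\mathcal U}h_k\ge\Lambda$. Given $\G_T$, the label is known and the $Z_k$ are independent. There is an absolute $a>0$ with $|2\Phi(u)-1|\le1-ae^{-u^2}$ for all $u$. By Lemma \ref{bump},
\[
\Big|\E\,y\prod_k\sgn Z_k\Big|\le\E\prod_{k\in\mathcal U}\big(1-ae^{-z_{Tk}^2/h_k^2}\big)\le e^{-a\Lambda/2}+C\sqrt{\Lambda/\alpha}.
\]
The same argument with $e=0$ bounds the correlation of $y$ with $\prod_k\sgn g_{nk}$. Together with \eqref{late}, the choice $\Lambda=(2/a)\log\alpha$ gives \eqref{goal}.
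\end{proof}

\subsection{Capacity with and without Stability}
Put $\alpha_K=\log_2K$ for the parity machine and $\alpha_K=\frac12\log_2\log K$ for the committee machine.

\begin{theorem}\label{capacity}
For every $\delta\in(0,1)$ there are $K_0$ and $c_\delta>0$ such that the following holds for $K\ge K_0$, for random labels, and for either machine.
\begin{itemize}
\item[(a)] If $\alpha\le(1-\delta)\alpha_K$, then with high probability some network has $\herr(f)\le\delta$.
\item[(b)] If $\alpha\ge(1+\delta)\alpha_K$, then with high probability every network has $\herr(f)\ge c_\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $o(1)$ refers to $K\to\infty$, taken after $N\to\infty$.

(a) Draw two networks $f,f'$ with independent uniform hidden weights, and put $\chi=\E_xf(x)f'(x)$. Apply the second moment method to the volume of the weights that fit every label. It shows that an exact fit exists with probability at least $1/\E(1+\chi)^P$. The least number of training errors changes by at most one when an example is replaced. By McDiarmid's inequality it therefore suffices to prove $\E(1+\chi)^P\le e^{o(1)P}$.

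The overlaps $\rho_k=w_k\cdot w_k'$ are independent, with densities at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. So it is enough to show that, uniformly in $\rho$,
\begin{equation}\label{second}
\log(1+\chi)\le\frac1{2\alpha K}\sum_k\log\frac1{1-\rho_k^2}+o(1).
\end{equation}

For the parity machine put $\phi_k=\arccos|\rho_k|$, so that $|\chi|=\prod_k(1-2\phi_k/\pi)$. If $\sum_k\phi_k\ge\log K$, then $\chi=o(1)$. Otherwise use $1-\rho_k^2\le\phi_k^2$ and the AM--GM inequality. They show that the first term on the right of \eqref{second} is at least $\alpha^{-1}\log(K/\log K)>\log2$.

For the committee machine, let $f=1$ exactly when some $w_k\cdot x^k\ge t$, where $\Phi(t)^K=1/2$. Then $\theta=\bar\Phi(t)\sim(\log2)/K$ and $t^2\sim2\log K$. Let $p(\rho)$ be the probability that two standard normals with correlation $\rho$ both exceed $t$. Then
\[
1+\chi=\prod_k\Big(1+\frac{p(\rho_k)-\theta^2}{(1-\theta)^2}\Big),\qquad
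p(\rho)\le\bar\Phi\Big(t\sqrt{\tfrac2{1+\rho}}\Big)\le\theta e^{-t^2(1-\rho)/4}.
\]
The coordinates with $1-\rho_k\ge t^{\delta-2}$ contribute at most $o(1)$ in total to the left of \eqref{second}. Each other coordinate contributes at most $(1+o(1))(\log2)/K$ to the left, and at least $\frac{1-\delta/2-o(1)}{1-\delta}(\log2)/K$ to the right. This proves \eqref{second}.

(b) For the parity machine we use the counting argument of \cite{MD}. The machine realizes at most $(eP/N)^{NK}\le2^{(1-\delta/3)P}$ labellings, and a union bound proves the claim.

For the committee machine, suppose that errors below $c_\delta$ are attainable with probability bounded away from zero along a subsequence. Apply Lemma \ref{pac}, conditionally on the labels, with $L=1$ and the single assignment $\mu\mapsto h_{y_\mu}$. Do so for a countable dense family of triples $(h_1,h_{-1},r)$. A diagonal choice of samples then gives a limiting law of $(y,z,b)$, thresholds $t$ and an output function $F$ with these properties: $y$ is uniform, $b_k=\sgn(z_k-t_k)$ when $z_k\ne t_k$, $\PP(F(b)\ne y)\le c_\delta$, and $(V,\zeta)=(y,z)$ satisfies \eqref{ent}.

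Put $\eta=(\log K)^{-\delta/8}$ and $U=\eta/(2\sqrt{\log K})$, and choose $h=2^{-j_0}\in(\eta U/2,\eta U]$. Apply Lemma \ref{couple}(a) with $r_k^j=4^{-j}$, and put
\[
Z=Y^{j_0}+\sum_{j>j_0}\Gamma^j,\qquad b'=\sgn(Z-t).
\]
By data processing, the relative entropy of $(y,Z)$ with respect to an independent label and standard Gaussian vector is at most
\begin{equation}\label{klZ}
\alpha^{-1}\log(1/h)\le(1-\delta/5)\log2.
\end{equation}
Under that reference law the error probability is $1/2$. Hence $\PP(F(b')\ne y)\ge2c_\delta$ for a suitable $c_\delta>0$. We get a contradiction by showing that $\PP(F(b)\ne F(b'))=o(1)$.

By \eqref{ent} with the other coordinates of $r$ equal to $1$, each $Z_k$ has relative entropy at most $\eps^2\log(1/h)\le1/K$. Put $\theta_k=\bar\Phi(|t_k|)$. The Gaussian measure of $[t_k-2U,t_k+2U]$ is $\lesssim\eta(\theta_k+1/K)$, as one sees by treating $|t_k|\le2\sqrt{\log K}$ and its complement separately. Use the entropy inequality $\lambda\nu(A)\le\mathrm{KL}(\nu\|\nu_0)+e^\lambda\nu_0(A)$ with $e^\lambda=1/\eta$. It gives
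\[
M_k:=\PP(|Z_k-t_k|\le2U)\lesssim\frac{\theta_k+1/K}{\log(1/\eta)}.
\]
Now $z-Z=\sum_{j\ge1}\delta^{j_0+j}$. The numbers $A_{jk}=2^j\|\delta_k^{j_0+j}\|_2/h$ satisfy $\sum_kA_{jk}^2\lesssim(j_0+j)/\alpha\lesssim j$. The later increments $\Gamma$ provide the smoothness required in Lemma \ref{cross}. Take $c_k$ and $\mathcal B$ from Lemma \ref{vote} for the Gaussian law. Lemma \ref{cross} and Cauchy--Schwarz give
\[
\sum_kc_k\PP(b_k\ne b_k')\lesssim\Big(\sum_kc_k^2M_k\Big)^{1/2}+\eta^2\lesssim\Big(\frac{\Lambda+1}{\log(1/\eta)}\Big)^{1/2}+\eta^2.
\]By \eqref{klZ} and the entropy inequality with $e^\lambda=\sqrt\Lambda$, we also have $\PP(b'\in\mathcal B)\lesssim1/\log\Lambda$. For $\Lambda=\sqrt{\log(1/\eta)}$ both bounds are $o(1)$.
\end{proof}

\begin{remark}
The parity value is the one predicted in \cite{BHK}, and we included its short proof to make the gap self-contained. The machine without thresholds is a special case of \eqref{com}, so part (b) also excludes the growth $\sqrt{\log K}$ predicted for it in \cite{MZe}, at least for Gaussian inputs.
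\end{remark}

\begin{theorem}\label{hebb}
Let $1/K\le\alpha\le1$ and let the labels be random. For each machine there is a stable polynomial-time learner with $\limsup_N\E\,\herr(f)\lesssim\sqrt\alpha$.
\end{theorem}

\begin{proof}
For the committee machine use the Hebb rule $w_k\propto\sum_\mu y_\mu x_\mu^k$, zero thresholds and a majority vote. It is stable by Remark \ref{gd}. For a fixed example, the variables $y_\mu w_k\cdot x_\mu^k$ converge to independent $N(\eps,1)$ variables. By Hoeffding's inequality, the limiting error is at most $e^{-cK\eps^2}=e^{-c/\alpha}$.

For the parity machine write $x_\mu^k=(u_{\mu k},\tilde x_\mu^k)\in\R\times\R^{N-1}$. If $\prod_k\sgn u_{\mu k}\ne y_\mu$, put $d_{\mu k}=-2u_{\mu k}$ at the index $k$ that minimizes $|u_{\mu k}|$. Put $d_{\mu k}=0$ in all other cases. Take
\[
w_k\propto\Big(1,\ \frac1N\sum_\mu d_{\mu k}\tilde x_\mu^k\Big).
\]
On the event that $\|X_k\|=O(\sqrt P)$ and $\sum_\mu d_{\mu k}^4=O(P)$, this rule has modulus $\omega(s)=O(s^{1/4})$. Before normalization, the pre-activations of a fixed example converge in law to $u_{\mu k}+d_{\mu k}+\sigma\xi_k$. Here the $\xi_k$ are independent standard normals and
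\[
\sigma^2=\alpha K\,\E d_{\mu k}^2=2\alpha\,\E\min_ku_{\mu k}^2\lesssim\alpha/K^2.
\]
Without the noise the output is correct, and $|u_{\mu k}+d_{\mu k}|=|u_{\mu k}|$. So the noise changes some sign with probability $\lesssim K\sigma\lesssim\sqrt\alpha$.
\end{proof}

\begin{corollary}
For every $\delta\in(0,1/4)$ there are constants $0<\alpha_-<\alpha_+$, independent of $K$, such that the following holds for all large $K$, for random labels, and for either machine.
\begin{itemize}
\item At load $\alpha_-$, a stable polynomial-time learner has limiting expected training error at most $\delta$.
\item At every load in $[\alpha_+,(1-\delta)\alpha_K]$, with high probability some network has training error at most $\delta$. Yet every stable learner has training error at least $\frac12-\delta$ with high probability.
\end{itemize}
\end{corollary}

\begin{proof}
Random labels give $\err(f)=1/2$. Combine Theorems \ref{maincom}--\ref{hebb}.
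\end{proof}

\begin{remark}
As $K$ grows, this interval covers all but a vanishing fraction of the feasible loads. Throughout it, a stable learner fits its own training set hardly better than chance, however many $N$-independent steps it takes.
\end{remark}

\section{Conclusion}
For treelike parity and committee machines on Gaussian inputs, the growth of the capacity with the width is inaccessible to stable learners. They store $\Theta(1)$ random labels per weight, and a number of examples linear in the number of weights makes them generalize under any labelling. Three questions remain. We do not know whether the rates in Theorems \ref{maincom} and \ref{mainpar} can be improved to $\alpha^{-1/2}$. Our argument uses the independence of the branches and leaves fully connected networks open. Finally, it is open whether an unstable polynomial-time algorithm can store an unbounded number of labels per weight in either machine.

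\end{document}
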